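\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\topic}[1]{\medskip\noindent\textbf{#1.} }

\title{Chernoff-Hoeffding Bounds for Markov Chains:\\ Directly from the Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a self-contained proof, about a page long, of the Chernoff-Hoeffding bound of Chung, Lam, Liu and Mitzenmacher for general (irreversible) Markov chains. Let $X=\sum_{i=1}^t f_i(V_i)$ be a sum of $[0,1]$-valued weights along a walk on a chain with variation distance mixing time $T$, and let $\mu t$ be its stationary mean. We show that $X$ deviates from $\mu t$ by $\delta\mu t$ in a given direction with probability at most $\frac32\exp(-\min\{\delta,\delta^2\}\mu t/(10T))$.

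The proof has two steps. An induction shows that the moment generating function of the weight still to be collected is nearly the same from every state. Jensen's inequality then bounds its growth in one step of the walk. The argument uses no spectral quantity, time reversal or splitting of the walk, and it handles both tails at once. It also improves the constant in the original exponent, removes the factor that depends on the initial distribution, and allows the $f_i$ to have different means. The same bounds hold in continuous time.
\end{abstract}

\section{Introduction}

This paper gives a short proof that a rapidly mixing Markov chain obeys a multiplicative Chernoff-Hoeffding bound. We describe the problem in discrete time and return to continuous time at the end.

Take an ergodic chain $M$ on $[n]$ with stationary distribution $\pi$, and run a walk $(V_1,\dots,V_t)$ on it with $V_1$ drawn from $\varphi$. At step $i$ the walk collects a weight $f_i(V_i)\in[0,1]$, where $f_i$ has mean $\mu$ under $\pi$. Write $X$ for the total. For independent samples from $\pi$, a deviation of $\delta\mu t$ from the mean has probability $\exp(-\Omega(\min\{\delta,\delta^2\}\mu t))$. The main theorem of Chung, Lam, Liu and Mitzenmacher~\cite[Theorem 3.1]{CLLM12} says that a walk with mixing time $T=T(\eps)$, $\eps\le 1/8$, is worth $\Omega(t/T)$ such samples:
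\begin{equation}\label{eqn:cllm}
\begin{aligned}
\Pr[X\ge(1+\delta)\mu t]&\le c\,\|\varphi\|_\pi\exp\left(-\min\{\delta,\delta^2\}\mu t/(72T)\right) &&\text{for }\delta\ge0,\\
\Pr[X\le(1-\delta)\mu t]&\le c\,\|\varphi\|_\pi\exp\left(-\delta^2\mu t/(72T)\right) &&\text{for }0\le\delta\le1.
\end{aligned}
\end{equation}
Here $c$ is a constant and $\|\varphi\|_\pi^2=\sum_x\varphi(x)^2/\pi(x)\ge1$.

Like the earlier bounds of Gillman~\cite{Gillman98}, Lezaud~\cite{Lezaud98} and Healy~\cite{Healy08}, Eq.~\eqref{eqn:cllm} was proved through a spectral gap. The proof has three stages. It splits the walk into $T$ interleaved walks on $M^T$. It shows, using the time reversal, that $M^T$ has a constant spectral gap. Finally, it bounds the moment generating function of each sub-walk through four operator estimates and a recurrence in two variables, once for each tail.

Later work offers other routes. Paulin~\cite{Paulin15} and Jiang, Sun and Fan~\cite{JSF18} prove Bernstein inequalities by spectral methods, and these give exponents of the same order once the mixing time is converted into a gap. Saks, Srinivasan and Valieva~\cite{SSV26} keep the spectral lemma of~\cite{CLLM12} and replace the third stage by product moments and negative association. Samson~\cite{Samson00} avoids spectra by developing Marton's information inequalities, an approach that can also give Bernstein bounds in terms of the mixing time~\cite[Remark 2.14]{Paulin15}.

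There are also short proofs of related bounds, but they lose in the dependence on $\mu$. Rao~\cite{Rao19} and Kachaiev~\cite{Kachaiev26} prove additive Hoeffding inequalities, which have $\mu^2$ in the exponent where Eq.~\eqref{eqn:cllm} has $\mu$. Huang and Li~\cite{HL24} give an elementary argument for a single weight function under an iterated Poincar\'e inequality, a setting studied further by Zhu~\cite{Zhu26}. For the indicator of a small set and fixed $\delta$, the exponent in~\cite{HL24} scales as $\mu^{3/2}$.

Our contribution has two parts. First, we prove Eq.~\eqref{eqn:cllm} with none of the three stages above. Let $h_i(x)$ be the moment generating function of the weight collected from step $i$ onward, when the walk is at $x$ at that step. The definition of the mixing time gives directly that $\max h_i/\min h_i$ is close to $1$. This is a \emph{pointwise} bound, so reweighting $\pi$ by $h_i$ changes the mean of a nonnegative function by only a small \emph{relative} error, however small that mean is. A multiplicative Chernoff bound needs nothing more.

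Second, the same argument proves a stronger statement. The constant $72$ becomes $10$. The factor $c\|\varphi\|_\pi$, which is $c/\sqrt{\pi(x)}$ for a walk started at $x$, becomes $3/2$. The means of the $f_i$ may differ, a case that the authors of~\cite{CLLM12} note their argument does not appear to reach.

Both steps of the proof have precedents. The bound on $\max h_i/\min h_i$ is a $T$-step form of an estimate of Giraud and Del Moral~\cite[Lemmas 8 and 10]{GD17}, who use it to study Feynman-Kac particle algorithms. It rests on Dobrushin's contraction inequality~\cite{Dobrushin56}. Following the stationary average of $h_i$ from one step to the next is also the plan of Huang and Li~\cite{HL24}, and is dual to tracking the component along $\pi$ as in~\cite{Healy08,CLLM12}. Those papers control the error in $L_2$. What we add is the observation that the pointwise bound and one application of Jensen's inequality can replace the whole $L_2$ analysis. Every estimate that we need is proved below.

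\section{Preliminaries}

We identify an ergodic chain on $[n]$, $n\ge2$, with its transition matrix $M$. For a distribution $u$ and a function $g$ on $[n]$, write
\[
u(g)=\sum_x u(x)g(x)\qquad\text{and}\qquad (Mg)(x)=\sum_y M(x,y)g(y).
\]
Stationarity of $\pi$ means that $\pi(Mg)=\pi(g)$ for all $g$.

For distributions $u$ and $w$, the positive and negative parts of $u-w$ both have mass $\|u-w\|_{TV}=\frac12\|u-w\|_1$. Consequently,
\begin{equation}\label{eqn:tv}
u(g)-w(g)\le\|u-w\|_{TV}\,(\max g-\min g).
\end{equation}

The \emph{mixing time} $T(\eps)$ is the least $k$ such that $\|uM^k-\pi\|_{TV}\le\eps$ for every distribution $u$. In particular, any two rows of $M^{T(\eps)}$ are within variation distance $2\eps$. For a continuous time chain with generator $\Lambda$, replace $M^k$ by $e^{k\Lambda}$ with $k\ge0$ real. In both cases $T(\eps)>0$ for $\eps<1/2$, since some state has stationary probability at most $1/2$.

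Finally, the \emph{spread} of a positive function $g$ is
\[
\rho(g)=\frac{\max g}{\min g}.
\]

\section{Chernoff-Hoeffding Bounds from the Mixing Time}

The following theorem contains Eq.~\eqref{eqn:cllm}, with $c=3/2$.

\begin{theorem}\label{thm:main}
Suppose that the ergodic chain $M$ on $[n]$ has stationary distribution $\pi$ and mixing time $T=T(\eps)$, where $\eps\le1/8$. Let $(V_1,\dots,V_t)$ be a walk on $M$ with any initial distribution $\varphi$. Given $f_1,\dots,f_t:[n]\to[0,1]$, put $X=\sum_{i=1}^t f_i(V_i)$ and $\mu=\frac1t\sum_{i=1}^t\pi(f_i)$. Then
\begin{align*}
\text{1. }\ \Pr[X\ge(1+\delta)\mu t]&\le
\begin{cases}
\frac32\exp\left(-\delta^2\mu t/(10T)\right)&\text{for }0\le\delta\le1,\\[2pt]
\frac32\exp\left(-\delta\mu t/(10T)\right)&\text{for }\delta>1,
\end{cases}\\
\text{2. }\ \Pr[X\le(1-\delta)\mu t]&\le\tfrac32\exp\left(-\delta^2\mu t/(10T)\right)\qquad\text{for }0\le\delta\le1.
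\end{align*}
\end{theorem}

Three comments precede the proof.

\topic{Sharpness of the exponent} The two-state example in~\cite[Section 3]{CLLM12} shows that the order $t/T$ cannot be improved for constant $\eps$. We chose the constant $10$ to keep the arithmetic short. For the upper tail with small $\delta$, the bound of~\cite{SSV26} has the better constant $6(1-\mu)$, with a prefactor that depends on $\varphi$.

\topic{Other thresholds $\eps$} It is remarked in~\cite{CLLM12} that any $\eps<1/2$ may be used if $1/72$ is replaced by $(1-\sqrt{2\eps})/36$. Changing one line of our proof gives the larger constant $(1-2\eps)/10$ throughout this range (Appendix~\ref{app:eps}).

\topic{Relation to spectral bounds} On the way to Eq.~\eqref{eqn:cllm}, Chung et al.\ reprove a bound in terms of the spectral expansion, which is the stronger of the two on constant degree expanders. We neither use nor reprove that bound.

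\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let the walk continue forever, and set $f_j=0$ for $j>t$. For a real parameter $r$ of either sign, define
\[
h_i(x)=\E\Big[\exp\Big(r\sum_{j\ge i}f_j(V_j)\Big)\ \Big|\ V_i=x\Big],
\]
where the expectation is over a walk started from $x$ at time $i$. Thus $\E[e^{rX}]=\varphi(h_1)$, and $h_i\equiv1$ for $i>t$. We need two claims, which are proved in Sections~\ref{sec:spread} and~\ref{sec:mgf}.

\begin{claim}\label{claim:spread}
If $|r|T\le1$, then $\rho(h_i)\le e^{2|r|T}$ for all $i$.
\end{claim}

\begin{claim}\label{claim:mgf}
If $\rho(h_i)\le e^{2|r|T}$ for all $i$, then
\begin{equation}\label{eqn:mgf}
\E[e^{rX}]\le e^{2|r|T}\exp\left(re^{2rT}\mu t\right).
\end{equation}
\end{claim}

Let $s=\min\{\delta,1\}/5$. Markov's inequality and Eq.~\eqref{eqn:mgf}, with $r=s/T$ and $r=-s/T$ respectively, give
\begin{align*}
\Pr[X\ge(1+\delta)\mu t]&\le e^{2s}\exp\left(-(1+\delta-e^{2s})\,s\mu t/T\right),\\
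\Pr[X\le(1-\delta)\mu t]&\le e^{2s}\exp\left(-(e^{-2s}-1+\delta)\,s\mu t/T\right).
\end{align*}
Since $e^{2/5}<3/2$, convexity gives $e^{2s}\le1+\min\{\delta,1\}/2$. Also $e^{-2s}\ge1-2s\ge1-\delta/2$. Both right-hand sides are therefore at most $\frac32\exp(-\delta s\mu t/(2T))$, which is the stated bound.
\end{proof}

\subsection{Mixing Time vs.\ Spread}\label{sec:spread}

Collecting $T$ weights can increase the spread only a little, and $T$ steps of mixing reduce it again.

\begin{proof}[Proof of Claim~\ref{claim:spread}]
Put $a=e^{|r|T}$, so that $1\le a\le3$. We show that $\rho(h_i)\le a^2$ by downward induction on $i$. This is clear for $i>t$.

For $i\le t$, let $g=M^Th_{i+T}$. By the Markov property, $g(x)$ is the expectation defining $h_i(x)$ with the first $T$ terms of the sum left out. These terms add up to a number in $[0,T]$, so $h_i(x)/g(x)$ lies between $1$ and $e^{rT}$ for every $x$. Hence $\rho(h_i)\le a\,\rho(g)$.

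Applying Eq.~\eqref{eqn:tv} to two rows of $M^T$ gives $\max g-\min g\le2\eps(\max h_{i+T}-\min h_{i+T})$. Since $\min g\ge\min h_{i+T}$, it follows that $\rho(g)-1\le2\eps(\rho(h_{i+T})-1)$. Thus
\begin{equation}\label{eqn:rec}
\rho(h_i)\le a\,\big(1+2\eps\,(\rho(h_{i+T})-1)\big).
\end{equation}
By the induction hypothesis, $2\eps(\rho(h_{i+T})-1)\le(a+1)(a-1)/4\le a-1$, and so $\rho(h_i)\le a^2$.
\end{proof}

\subsection{Bounding the Moment Generating Function}\label{sec:mgf}

With the spread under control, it is enough to follow the single number $\pi(h_i)$.

\begin{proof}[Proof of Claim~\ref{claim:mgf}]
Let $\nu_i$ be the distribution $\nu_i(x)=\pi(x)h_i(x)/\pi(h_i)$. The Markov property gives $h_i=e^{rf_i}\cdot Mh_{i+1}$. By stationarity and Jensen's inequality,
\[
\frac{\pi(h_{i+1})}{\pi(h_i)}=\frac{\pi(Mh_{i+1})}{\pi(h_i)}=\frac{\pi(e^{-rf_i}h_i)}{\pi(h_i)}=\nu_i(e^{-rf_i})\ge e^{-r\nu_i(f_i)}.
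\]
The bound on $\rho(h_i)$ implies that $e^{-2|r|T}\pi\le\nu_i\le e^{2|r|T}\pi$ pointwise. Use the upper bound if $r\ge0$ and the lower bound if $r<0$. Since $f_i\ge0$, in both cases $r\nu_i(f_i)\le re^{2rT}\pi(f_i)$, and therefore
\[
\pi(h_i)\le\pi(h_{i+1})\exp\left(re^{2rT}\pi(f_i)\right).
\]
Multiplying over $i=1,\dots,t$ and using $h_{t+1}\equiv1$ gives $\pi(h_1)\le\exp(re^{2rT}\mu t)$. Finally,
\[
\E[e^{rX}]=\varphi(h_1)\le\max h_1\le e^{2|r|T}\pi(h_1).\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The initial distribution appears only in the last line, so the factor $3/2$ can be dropped when $\varphi=\pi$.

\subsection{Continuous Time Case}

Eq.~\eqref{eqn:mgf} is unchanged by a rescaling of time, and so it survives discretization. This gives the continuous time theorem of~\cite{CLLM12} with the same improvements. The details are in Appendix~\ref{app:cont}.

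\begin{theorem}\label{thm:cont}
Suppose that an ergodic continuous time chain on $[n]$ has generator $\Lambda$, stationary distribution $\pi$ and mixing time $T=T(\eps)$, where $\eps\le1/8$. Let $(v_z)_{z\ge0}$ be a walk on it with any initial distribution. Given functions $f_z:[n]\to[0,1]$, measurable in $z\in[0,t]$, put $X=\int_0^tf_z(v_z)\,dz$ and $\mu=\frac1t\int_0^t\pi(f_z)\,dz$. Then both conclusions of Theorem~\ref{thm:main} hold.
\end{theorem}

\appendix

\section{The Bound for Any Threshold Below One Half}\label{app:eps}

Let $\eps<1/2$, $T=T(\eps)$, $\gamma=1-2\eps$ and $\tau=T/\gamma$. We show that the conclusions of Theorem~\ref{thm:main} hold with $\tau$ in place of $T$.

Suppose that $s=|r|\tau\le1/2$, so that $1-e^{-2s}\ge2s/(1+2s)\ge s$. The derivation of Eq.~\eqref{eqn:rec} is valid for every $\eps$, and now $a=e^{\gamma s}$. If $\rho(h_{i+T})\le e^{2s}$, it gives
\[
\rho(h_i)\le e^{\gamma s}\left(\gamma+(1-\gamma)e^{2s}\right)
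=e^{2s}e^{\gamma s}\left(1-\gamma(1-e^{-2s})\right)
\le e^{2s}e^{\gamma s}(1-\gamma s)\le e^{2s}.
\]
By downward induction, $\rho(h_i)\le e^{2|r|\tau}$ for all $i$. Claim~\ref{claim:mgf} and the deduction of the tail bounds use $T$ only as a positive number, and need only $s\le1/5$. They therefore apply with $\tau$ in place of $T$.

\section{Proof in Continuous Time}\label{app:cont}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
We discretize time, as in~\cite{Lezaud98,CLLM12}. Set $f_z=0$ for $z>t$, fix a positive integer $k$, and let $b=T/k$. For $1\le i\le\lceil t/b\rceil$, define
\[
V_i=v_{(i-1)b}\qquad\text{and}\qquad \bar f_i(x)=\frac1b\int_{(i-1)b}^{ib}f_z(x)\,dz,
\]
and put $X_k=b\sum_i\bar f_i(V_i)$. The $V_i$ form a walk on the chain $e^{b\Lambda}$, which has stationary distribution $\pi$ and $\eps$-mixing time $k$. The $\bar f_i$ take values in $[0,1]$, and $\sum_i\pi(\bar f_i)=\mu t/b$. For $|r|T\le1$, Claims~\ref{claim:spread} and~\ref{claim:mgf} with parameter $rb$ give
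\[
\E[e^{rX_k}]\le e^{2|r|T}\exp\left(re^{2rT}\mu t\right).
\]

An interval of the grid on which the walk does not jump contributes equally to $X_k$ and to $X$, and every interval contributes a number in $[0,b]$ to each. Hence $|X_k-X|\le bJ$, where $J$ is the number of jumps in $[0,t]$. The state space is finite, so $J$ is finite almost surely, and $X_k\to X$ almost surely as $k\to\infty$. Since $0\le X_k\le t$, bounded convergence shows that $X$ satisfies Eq.~\eqref{eqn:mgf} for $|r|T\le1$. The tail bounds follow from that inequality exactly as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
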